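# Exponentiated Gradient Needs Exponentially Many Rounds for Non-Convex Tchebycheff Scalarization

Claude

*Autonomous unpublished manuscript*

## Abstract

Tchebycheff scalarization is used in multi-objective learning largely because it reaches non-convex parts of the Pareto front. A standard solver, OMD-TCH, runs gradient descent on the model and online mirror ascent on the objective weights. For convex objectives, its best known guarantee is attained by exponentiated gradient (EG) weights, the update also used in group distributionally robust optimization. We ask what this choice costs on non-convex objectives. Over all predetermined non-increasing step sizes, with the model step at most the inverse smoothness, the best worst-case stationarity error after $T$ rounds is $\Theta(1/\sqrt{\log T})$. Accuracy $\epsilon$ thus takes $\exp(\Theta(\epsilon^{-2}))$ rounds. The lower bound needs only two smooth objectives, three variables and exact gradients. It holds for every online-to-batch conversion and every steep mirror map, whereas non-steep maps need polynomially many rounds. The matching upper bound uses only the static regret of the weights. We also locate the exact step-size threshold for convergence, and prove that the EG iterates fail to converge on the VLMOP2 benchmark at every ratio of constant step sizes.

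## 1 Introduction

Multi-objective learning (MOL) seeks a model that balances several conflicting losses according to a user's preference. Linear scalarization misses the non-convex parts of the Pareto front. Tchebycheff scalarization (TCH), which minimizes the largest weighted loss, reaches them but is non-smooth. Liu et al. (2026) solve TCH as a game between the model and a vector of objective weights, each updated by online mirror descent (OMD). Their framework, OMD-TCH, contains agnostic federated learning (Mohri et al., 2019) and the update of GroupDRO (Sagawa et al., 2020). Its adaptive variant averages only the iterates that are not Pareto-dominated.

Their analysis assumes convex objectives and ranks three updates for the $m$ weights. Exponentiated gradient (EG) gives the rate $\mathcal O(\sqrt{\log m/T})$, projected gradient (PGD) gives $\mathcal O(\sqrt{m/T})$, and the $p$-norm update does not improve on EG. Their experiments are non-convex, and there EG is sometimes less accurate than PGD. This raises the question we study: *does the mirror map of the weights decide whether OMD-TCH can solve non-convex problems?*

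For PGD, a sufficiently slow model step gives polynomial complexity (Lin et al., 2020). One might expect the same for EG after suitable tuning. We show that it is false, and determine the true complexity (Table 1).

**Table 1: Rounds needed by OMD-TCH with non-increasing step sizes.** Entries hold for exact and for stochastic feedback. The EG entry in the last column is for fixed $m$.

| Update of the weights | Convex, $\epsilon$-optimal (Liu et al., 2026) | Non-convex, $\epsilon$-stationary |
|---|---|---|
| PGD | $\mathcal O(m\,\epsilon^{-2})$ | $\mathcal O(m\,\epsilon^{-8})$ (argument of Lin et al., 2020) |
| $p$-norm | $\mathcal O(\epsilon^{-2}\log m)$ | $\mathcal O(\epsilon^{-8}\log m)$ (same argument) |
| EG | $\mathcal O(\epsilon^{-2}\log m)$ | $\exp(\Theta(\epsilon^{-2}))$ (**this paper**) |

Our contributions are: (1) an exponential lower bound for EG, for every steep mirror map and for follow-the-regularized-leader, which no reweighting of the iterates avoids; (2) a matching upper bound; (3) the exact threshold on the model step between convergence and failure; and (4) a proof of non-convergence on VLMOP2, the main synthetic benchmark of Liu et al. (2026). The ranking from the convex theory therefore changes. Of the three updates, only the $p$-norm update has both a logarithmic dependence on $m$ and a polynomial non-convex guarantee.

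## 2 Preliminaries

**Notation.** $\Delta_m$ is the probability simplex, $\|\cdot\|$ the Euclidean norm, and $\Pi$ the Euclidean projection. The letters $c,C$ denote positive absolute constants.

### 2.1 Non-convex Tchebycheff scalarization

We absorb the preference weights into the objectives $\mathbf f=(f_1,\dots,f_m)$, $m\ge2$. The TCH problem is to minimize $\Phi(\theta)=\max_i f_i(\theta)$ over a closed convex set $\Theta\subset\mathbb R^d$.

**Assumption 2.1.** On $\Theta$, each $f_i$ takes values in $[0,1]$, satisfies $\|\nabla f_i\|\le1$, and has a $1$-Lipschitz gradient.

Any bounded, Lipschitz and $\rho$-smooth problem can be rescaled to this form. The model step below is then measured in units of $1/\rho$. We use the standard stationarity measure for weakly convex functions (Davis & Drusvyatskiy, 2019).

**Definition 2.2 (Stationarity).** Let $\operatorname{prox}(\theta)=\arg\min_{u\in\Theta}\{\Phi(u)+\|u-\theta\|^2\}$ and $\mathcal S(\theta)=2\|\theta-\operatorname{prox}(\theta)\|$. A point is $\epsilon$-stationary if $\mathcal S(\theta)\le\epsilon$.

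### 2.2 Online learning algorithms

In round $t$, OMD-TCH receives conditionally unbiased estimates $\hat{\mathbf f}_t\in[0,1]^m$ of $\mathbf f(\theta_t)$ and $\hat g_{t,i}$ of $\nabla f_i(\theta_t)$, with $\|\hat g_{t,i}\|\le1$. The feedback is *exact* if these equal the true values. Starting from uniform $\lambda_1$, it updates

$$
\theta_{t+1}=\Pi_\Theta\Big(\theta_t-\alpha_t\sum_i\lambda_{t,i}\hat g_{t,i}\Big),\qquad
\lambda_{t+1}=\arg\max_{\lambda\in\Delta_m}\ \beta_t\langle\hat{\mathbf f}_t,\lambda\rangle-B_\psi(\lambda;\lambda_t), \tag{1}
$$

where $B_\psi$ is the Bregman divergence of the mirror map $\psi$. Negative entropy gives EG, that is, $\lambda_{t+1,i}\propto\lambda_{t,i}\exp(\beta_t\hat f_{t,i})$. An *online-to-batch conversion* outputs a convex combination of $\theta_1,\dots,\theta_T$.

**Definition 2.3 (Cumulative rule).** A weight update is *cumulative* if

$$
\lambda_t=\arg\max_{\lambda\in\Delta_m}\Big\langle\lambda,\sum_{s<t}\beta_s\hat{\mathbf f}_s\Big\rangle-\psi_t(\lambda)
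$$

for predetermined proper, closed, strongly convex functions $\psi_t$ on $\Delta_m$.

This is follow-the-regularized-leader. It includes (1) whenever $\psi(\lambda)=\sum_i\varphi(\lambda_i)$ with $\varphi$ strongly convex, $C^1$ on $(0,1]$, and *steep*, meaning $\varphi'(0+)=-\infty$. In that case the iterates stay in the relative interior and their optimality conditions telescope. EG, Tsallis entropy and the log-barrier are steep.

**Definition 2.4 (Regular schedule).** For $K\ge1$, a predetermined positive schedule is *$K$-regular* if $\alpha_t\le1$, $\alpha_t\le K\alpha_s$ and $\beta_t\le K\beta_s$ for all $s\le t\le T$.

Non-increasing schedules with $\alpha_1\le1$ are $1$-regular. Warm-up and cyclic schedules of polynomial range have $K=\operatorname{poly}(T)$. The size of $\beta_t$ and the ratio $\beta_t/\alpha_t$ are unrestricted.

## 3 OMD-TCH without convexity

Section 3.1 gives the lower bound and Section 3.2 the matching upper bound. Section 3.3 identifies the step sizes and mirror maps that converge. Section 3.4 compares these results with earlier work. All proofs are in Appendix A.

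### 3.1 An exponential lower bound

**Theorem 3.1.** Fix $m\ge2$, $T\ge2$, a cumulative rule and a $K$-regular schedule. There are objectives on a box in $\mathbb R^3$, satisfying Assumption 2.1, such that OMD-TCH with exact feedback and $\theta_1=0$ has

$$
\mathcal S(\theta)\ \ge\ \frac{c}{\sqrt{\log(KT)}}\qquad\text{for every }\theta\in\operatorname{conv}\{\theta_1,\dots,\theta_T\}.
$$

The theorem covers the best iterate, the uniform average and the adaptive conversion of Liu et al. (2026).

**Key idea.** Up to scaling and a tiny perturbation, the hard objectives are two polynomials:

$$
\pm x+F(x,y),\qquad F(x,y)=\frac{x^4}{12}-\frac{x^2}{2}+\gamma y\Big(x^2-\frac12\Big), \tag{2}
$$

with $|x|\le3$ and $0\le y\le Y=1/(8\gamma)$. Their maximum has a valley at $x=0$, which descends with slope $\gamma/2$ to the solution $(0,Y)$.

A cumulative rule sees the past only through the accumulated loss difference $z$. In continuous time,

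$$
\dot x=-F_x-\sigma(z),\qquad \dot y=-F_y,\qquad \dot z=bx,
$$

where $\sigma=\tanh$ for EG. The divergence of this vector field is $-F_{xx}$, whatever $\sigma$ and $b$ are. The function $F$ is designed so that $-F_{xx}\ge\dot y/\gamma$. Any set of states that travels a fixed fraction of the valley must therefore grow in volume by $\exp(\Omega(\gamma^{-2}))$. But $z$ grows at most linearly, so only $\operatorname{poly}(T)$ volume is available. PGD escapes this argument because projection onto the simplex is not injective and discards volume.

### 3.2 A matching upper bound

Write $B_t=\sum_{s\le t}\beta_s$ and $p_t=\beta_t/B_t$.

**Key idea.** A static regret bound controls the weights only against the whole past. We therefore let the model forget its past no faster than the weights do, by taking $\alpha_t=\kappa p_t$ with $\kappa<1$. The average past loss, plus a multiple of the mean squared distance from the current iterate to the past ones, then decreases up to regret and second-order terms. This holds for any weight player (Lemma A.3). For EG it gives the following bound.

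**Theorem 3.2.** Suppose Assumption 2.1 holds and $T\ge16$. Run OMD-TCH with EG, stochastic feedback, $\alpha_t=1/(2t)$ and $\beta_t=\sqrt{\log m/T}$. Draw $\tau\in\{\lceil T^{3/4}\rceil,\dots,T-1\}$ with probability proportional to $1/(\tau+1)$. The uniform average $\bar\theta_\tau$ of the first $\tau$ iterates satisfies

$$
\mathbb E\,\mathcal S(\bar\theta_\tau)^2\le C\Big(\frac1{\log T}+\frac{\sqrt{\log m}}{T^{1/4}}\Big).
$$

The dependence on $K$ in Theorem 3.1 is also tight.

**Corollary 3.3.** For EG with exact feedback, $m,T\ge2$ and $1\le K\le e^{\sqrt T}$,

$$
\inf_{K\text{-regular schedules}}\ \ \sup_{\mathbf f,\Theta,\theta_1}\ \ \min_{\theta\in\operatorname{conv}\{\theta_1,\dots,\theta_T\}}\mathcal S(\theta)=\Theta\Big(\frac1{\sqrt{\log(KT)}}\Big),
$$

where the supremum is over problems satisfying Assumption 2.1 and the implied constants are absolute.

**Remark.** With non-increasing steps, the complexity is $\exp(\Theta(\epsilon^{-2}))$. Polynomial complexity requires $K=\exp(\Omega(\epsilon^{-2}))$. It is attained by a geometrically growing $\beta_t$, which amounts to discounting old losses.

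### 3.3 Which step sizes and mirror maps converge

The condition $\kappa<1$ is exactly the boundary of convergence.

**Theorem 3.4.** Consider EG with exact feedback and a non-increasing sequence $\beta_t>0$ with $\sum_t\beta_t=\infty$.

1. If $\alpha_t=\kappa p_t$ with $0<\kappa<1$, then $\mathcal S(\theta_t)\to0$ under Assumption 2.1, for every $\theta_1$ and every $\lambda_1$ with positive entries.
2. There is a fixed problem with $d=1$ and $m=2$, satisfying Assumption 2.1, with the following property. If $0<\alpha_t\le1$ for all $t$ and $\alpha_t\ge p_t$ for all large $t$, then $\mathcal S(\theta_t)\not\to0$ for almost every $(\theta_1,\lambda_1)$.

For $\beta_t=t^{-b}$ with $0\le b<1$, the threshold is $p_t\sim(1-b)/t$. Every model step proportional to $t^{-a}$ with $0\le a<1$ lies on the failing side, however small its constant.

For contrast, we record the Bregman version of the argument of Lin et al. (2020). We do not optimize its exponent.

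**Proposition 3.5.** Suppose Assumption 2.1 holds. Let $\psi$ be differentiable on $\Delta_m$ and $1$-strongly convex for $\|\cdot\|_1$, with $B_\psi\le D_\psi$ on $\Delta_m\times\Delta_m$. For each $\epsilon\in(0,1)$, there are constant steps and $T=\mathcal O(D_\psi\epsilon^{-8})$ for which $\frac1T\sum_{t\le T}\mathbb E\,\mathcal S(\theta_t)^2\le18\epsilon^2$.

After rescaling $\psi$, PGD has $D_\psi=m$ and the $p$-norm update has $D_\psi=\mathcal O(\log m)$. If $\varphi'(0+)$ is finite, then $\varphi'$ is bounded and $D_\psi<\infty$. We obtain a dichotomy.

**Corollary 3.6.** Fix $m\ge2$ and $\psi=\sum_i\varphi(\lambda_i)$, with $\varphi$ closed, strongly convex, and $C^1$ on $(0,1]$. With $1$-regular schedules, OMD-TCH has worst-case complexity polynomial in $1/\epsilon$ if and only if $\varphi'(0+)>-\infty$.

### 3.4 Conceptual comparison

**Non-convex–concave optimization.** Polynomial guarantees are known for projected ascent (Lin et al., 2020), proximally guided methods (Rafique et al., 2022), and smoothed or perturbed variants (Li et al., 2026). Recent lower bounds are also polynomial. They concern zero-respecting methods (Wu et al., 2026) and Euclidean descent–ascent under an inner Polyak–Łojasiewicz condition (Ha, 2026). Konti et al. (2025) analyze entropic weights for a Wasserstein variant of GroupDRO. Theorem 3.1 shows that a polynomial guarantee for plain entropic weights needs more than Assumption 2.1.

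**Learning without forgetting.** Cai et al. (2024; 2025) show that optimistic follow-the-regularized-leader has slow last and random iterates in matrix games. There the average iterate still converges quickly, while here no average does. Anagnostides et al. (2026) prove exponential lower bounds for follow-the-regularized-leader in potential games. In our setting the weights solve a linear problem over as few as two actions.

**Volume and energy arguments.** Tracking volume in the space of cumulative payoffs is an idea of earlier work on games (Cheung & Piliouras, 2019; Flokas et al., 2020). The new step is to tie the volume growth to progress in a separate coordinate, which turns instability into a tight complexity bound. Our upper bound is motivated by the correspondence between no-regret dynamics and momentum methods (Wang & Abernethy, 2018). The increasing energy in Section 4 follows the approach of Bailey & Piliouras (2018).

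## 4 A synthetic benchmark

The failure also occurs on a standard test problem. VLMOP2 has objectives $1-\exp(-\|\theta-e\|^2)$ and $1-\exp(-\|\theta+e\|^2)$, where $e$ is a unit vector and $\Theta$ contains $\pm e$. Under the preference $(\frac12,\frac12)$, we take $f_1,f_2$ to be half of these functions. The TCH solution is $\theta=0$. Linear scalarization returns $\pm x^*e$, where $x^*\approx0.9575$ is the positive root of $x=\tanh2x$.

**Proposition 4.1.** Run OMD-TCH with EG and exact feedback on VLMOP2, in any dimension, with constant steps $0<\alpha\le1$ and $\beta>0$. If $\langle\theta_1,e\rangle\ne0$, then

$$
\limsup_{t\to\infty}|\langle\theta_t,e\rangle|\ge x^*.
$$

The iterates thus keep moving out as far as the solutions of linear scalarization. The larger unweighted loss exceeds $0.97$ infinitely often, while its optimal value is $1-1/e\approx0.63$ (here $e$ is Euler's number). The step sizes that Liu et al. (2026) use for EG are covered. The proposition concerns the iterates. Averaging can hide their oscillation on this benchmark, because its Pareto set is a line segment, but it cannot do so on the instance of Theorem 3.1.

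## 5 Conclusion

The mirror map of the objective weights decides whether OMD-TCH is efficient on non-convex problems. EG needs $\exp(\Theta(\epsilon^{-2}))$ rounds with non-increasing steps. No steep map and no online-to-batch conversion does better, while non-steep maps need polynomially many rounds. Our lower bound concerns predetermined schedules and uses a domain of length $\Theta(1/\epsilon)$. Step sizes that react to the observed losses, and domains of bounded diameter, remain open.

## A Proofs

Under Assumption 2.1, the function $\Phi+\|\cdot-\theta\|^2$ is $1$-strongly convex and $\Phi$ is $1$-Lipschitz. For $u=\operatorname{prox}(\theta)$ and $D=\|u-\theta\|$, this gives three standard facts.

- **(P1)** $\Phi(\theta)-\Phi(u)\ge\frac32D^2$, and hence $D\le\frac23$.
- **(P2)** $\mathcal S(\theta)\ge-\Phi'(u;\mathbf d)$ for every feasible unit direction $\mathbf d$ at $u$.
- **(P3)** $\operatorname{prox}$ is $2$-Lipschitz, so $\mathcal S$ is $6$-Lipschitz.

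### A.1 Theorem 3.1: the lower bound

We first analyze (2) under small random perturbations. We then encode one realization of them in the objectives.

Let $N=1000$, $M=KT$, $0<\gamma\le1/100$, $Y=1/(8\gamma)$ and $\mathcal R=[-3,3]\times[0,Y]\times\mathbb R$. For $a\in(0,1/N]$, $b>0$, a non-decreasing Lipschitz function $\sigma:\mathbb R\to[-1,1]$, and $\xi\in[-\gamma/8,\gamma/8]^3$, define $\Psi(x,y,z)=(x',y',z')$ on $\mathcal R$ by

$$
x'=x-a\big(F_x+\sigma(z)+\xi^{1}\big),\qquad y'=y-a\big(F_y+\xi^{2}\big),\qquad z'=z+b\big(x+\xi^{3}\big). \tag{3}
$$

**Lemma A.1.** The map $\Psi$ is injective and satisfies $|x'|\le3$. For the measure $d\mu=e^{-y/\gamma}\,dx\,dy\,dz$ and every Borel set $A\subset\mathcal R$, we have $\mu(\Psi(A))\ge\mu(A)$.

*Proof.* We have

$$
F_{xx}=x^2-1+2\gamma y\in[-1,\,x^2-\tfrac34],\qquad F_{xy}=2\gamma x,\qquad F_{yy}=0,
$$

so $\|\nabla^2F\|\le9$. Hence $x'$ is increasing in $x$. Since $F_x(3,y)\ge6$ and $F_x(-3,y)\le-6$, it follows that $|x'|\le3$.

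Suppose $(x,y,z)$ and $(\tilde x,\tilde y,\tilde z)$ have the same image. Then $z-\tilde z=-b(x-\tilde x)$, so $(\sigma(z)-\sigma(\tilde z))(x-\tilde x)\le0$. Subtract the equations for $(x',y')$ and take the inner product with $w=(x-\tilde x,y-\tilde y)$. This gives $0\ge(1-9a)\|w\|^2$, so the two points coincide.

Almost everywhere,

$$
\det D\Psi=1-aF_{xx}-a^2F_{xy}^2+ab\,\sigma'(z)\ \ge\ 1-r,\qquad r:=aF_{xx}+a^2F_{xy}^2 .
$$

Here $|r|\le9a$ and $F_{xy}^2\le1$. Using $\log(1-r)\ge-r-r^2$,

$$
\log\det D\Psi\ge-a(x^2-\tfrac34)-82a^2\ge-a(x^2-\tfrac58).
$$

On the other hand,

$$
\frac{y'-y}{\gamma}=-a\Big(x^2-\frac12+\frac{\xi^2}{\gamma}\Big)\le-a(x^2-\tfrac58).
$$

Thus $e^{-y'/\gamma}\det D\Psi\ge e^{-y/\gamma}$. The change-of-variables formula for injective Lipschitz maps finishes the proof. ∎

**Lemma A.2.** Let $n\le T$ and $0<\nu\le\gamma/8$. For $t\le n$, let $\Psi_t$ be the map (3) with parameters $a_t,b_t,\sigma_t,\xi_t$. Assume that $1/(NM)\le a_t\le1/N$, that $b_t\le Kb_s$ for $s\le t$, and that the $\xi_t$ are independent and uniform on $[-\nu,\nu]^3$. Start at $(0,0,0)$, and in round $t$ apply $\Psi_t$ and then project $y$ onto $[0,Y]$. Then

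$$
\mathbb P\Big(\max_{t\le n+1}y_t\ge Y/2\Big)\le N^2M^5\gamma^{-1}\nu^{-3}\exp\Big(-\frac1{32\gamma^2}\Big).
$$

*Proof.* Each round changes $y$ by less than $1\le Y/8$. Suppose $y$ reaches $Y/2$. Let $t$ be the first such time, and $s$ the last earlier time with $y_s\le Y/8$. Then the following event occurs:

$$
E_{s,t}=\{\,y_{s+1}\le Y/4,\quad 0<y_r<Y\text{ for }s<r\le t,\quad y_t\ge Y/2\,\}.
$$

On this event the projection is inactive in rounds $s,\dots,t-1$.

Fix $s<t$ and condition on all $\xi_r$ with $r\ne s$. This fixes the state at time $s$ and the maps $\Psi_r$ for $r>s$. The image of that state under $\Psi_s$ is uniform on a box of volume $8\nu^3a_s^2b_s$. Let $A$ be the part of this box on which $E_{s,t}$ occurs, and let $A'=\Psi_{t-1}\circ\dots\circ\Psi_{s+1}(A)$.

Points of $A$ have $y\le Y/4$. Points of $A'$ have $|x|\le3$, $Y/2\le y\le Y$ and $|z-z_s|\le4KTb_s$. By Lemma A.1,

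$$
e^{-Y/(4\gamma)}\operatorname{vol}(A)\le\mu(A)\le\mu(A')\le e^{-Y/(2\gamma)}\cdot48\,YMb_s .
$$

Therefore $\mathbb P(E_{s,t})\le6YM\nu^{-3}a_s^{-2}e^{-1/(32\gamma^2)}$. Now use $6Y\le1/\gamma$ and $a_s\ge1/(NM)$, and sum over the at most $M^2$ pairs $(s,t)$. ∎

**Proof of Theorem 3.1.**

**Choosing the perturbation.** Put $a_t=\alpha_t/N$ and $b_t=\beta_t/N$. Let $n\le T$ be the largest integer, possibly $0$, such that $\alpha_1,\dots,\alpha_n\ge1/M$. By regularity, $\alpha_t<1/T$ for $n<t\le T$.

Let $\mathbf s=(1,-1,\dots,-1)\in\mathbb R^m$ and

$$
\sigma_t(z)=\Big\langle\mathbf s,\ \arg\max_{\lambda\in\Delta_m}\{z\langle\mathbf s,\lambda\rangle-\psi_t(\lambda)\}\Big\rangle .
$$

The maximizer is the gradient of the conjugate of $\psi_t$, evaluated at $z\mathbf s$. That conjugate is convex and smooth, so $\sigma_t$ is non-decreasing and Lipschitz, with values in $[-1,1]$.

Set

$$
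\delta=\frac1{NM^2},\qquad \nu=\frac{\gamma^2\delta^2}{240},\qquad \gamma=\frac{c_0}{\sqrt{\log M}} .
$$

The bound in Lemma A.2 is then at most $CM^{17}\gamma^{-7}e^{-1/(32\gamma^2)}$. Since $M\ge2$, this is less than $1$, and $\gamma\le1/100$, for a sufficiently small absolute constant $c_0$. Fix a realization $\xi_1,\dots,\xi_n$ for which $y_t<Y/2$ for all $t\le n+1$.

**Building the objectives.** We add a coordinate $v$ that acts as a clock. Let $\Theta=[-3,3]\times[0,Y]\times[0,1]$ and $v_t=T^{-1}\sum_{s<t}a_s$. The points $v_1,\dots,v_n$ are at least $\delta$ apart. The function $\chi(r)=(1-r^2)_+^3$ is $C^2$, with $\chi(0)=1$, $\chi'(0)=0$, $|\chi'|\le2$ and $|\chi''|\le6$. Define

$$
P_\pm(x,y,v)=\sum_{t\le n}\chi\Big(\frac{2(v-v_t)}{\delta}\Big)\big(\xi_t^1x+\xi_t^2y\pm\xi_t^3\big),\qquad
f_\pm=\frac12+\frac1N\Big(\pm x+F-\frac vT+P_\pm\Big).
$$

Take $f_1=f_+$ and $f_2=\dots=f_m=f_-$.

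At most one term of $P_\pm$ is non-zero at any point, and its affine factor is at most $\nu(4+Y)\le\nu/\gamma$ in absolute value. So $P_\pm$ and its partial derivatives of order at most two are bounded by $24\nu/(\gamma\delta^2)=\gamma/10$. The bracket in $f_\pm$ and its partial derivatives of order at most two are then bounded by $10$. Assumption 2.1 follows.

**The trajectory.** At $v=v_t$ with $t\le n$, we have $P_\pm=\xi_t^1x+\xi_t^2y\pm\xi_t^3$ and $\partial_vP_\pm=0$. The cumulative loss vector is a multiple of $\mathbf 1$ plus $z_t\mathbf s$, where $z_t=\frac12\sum_{r<t}\beta_r(f_+-f_-)(\theta_r)$. Hence $\langle\mathbf s,\lambda_t\rangle=\sigma_t(z_t)$.

By induction, for $t\le n+1$ the clock equals $v_t$, and $(x_t,y_t,z_t)$ follows the recursion of Lemma A.2. After round $n$, the iterates move a total distance of at most $1$. Every point of their convex hull therefore has $y\le Y/2+1$.

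**No such point is nearly stationary.** Let $\theta$ have $y\le Y/2+1$ and put $u=\operatorname{prox}(\theta)$. By (P1), $u_y<Y$. There are three cases.

- If $|u_x|\le\frac12$, increasing $y$ is feasible, and $N\partial_yf_\pm(u)\le-\gamma/4+\gamma/10\le-\gamma/10$.
- If $u_x>\frac12$, then $f_+>f_-$ near $u$, and decreasing $x$ is feasible. Moreover $N\partial_xf_+(u)\ge1-u_x+u_x^3/3-\gamma/10\ge1/3-\gamma/10\ge\gamma/10$.
- The case $u_x<-\frac12$ is symmetric.

By (P2), $\mathcal S(\theta)\ge\gamma/(10N)$. ∎

**Remark (order of the updates).** Sagawa et al. (2020) update the weights first and use the new weights in the model step. Theorem 3.1 holds for this order too. The map $\Psi$ becomes a volume-preserving shear in $z$, followed by a step in $(x,y)$ at fixed $z$. It is injective with determinant $1-r$, so Lemma A.1 holds. The map from $\xi_s$ to the next state is injective with Jacobian $a_s^2b_s$, which is all that Lemma A.2 uses.

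### A.2 Theorem 3.2 and Corollary 3.3: the upper bounds

Let $L_t=\langle\lambda_t,\mathbf f\rangle$, $\ell_t=L_t(\theta_t)$ and $\hat g_t=\sum_i\lambda_{t,i}\hat g_{t,i}$. Write $\operatorname{avg}_t X_s=B_t^{-1}\sum_{s\le t}\beta_sX_s$, and let $\bar\theta_t,\bar\ell_t,\bar p_t$ be the corresponding averages of $\theta_s,\ell_s,p_s$. Define

$$
Q_t=\operatorname{avg}_t\|\theta_{t+1}-\theta_s\|^2,\qquad R_t=\max_i\operatorname{avg}_tf_i(\theta_s)-\bar\ell_t .
$$

Thus $R_t$ is the average regret of the weights. Let $\mathbb E_t$ denote expectation given the feedback before round $t$. Non-expansiveness of the projection and weak convexity give, for any $u\in\Theta$ determined before round $t$,

$$
\mathbb E_t\|\theta_{t+1}-u\|^2\le(1+\alpha_t)\|\theta_t-u\|^2-2\alpha_t\big(\ell_t-L_t(u)\big)+\alpha_t^2 . \tag{4}
$$

**Lemma A.3.** Let $p_t$ be non-increasing and $\alpha_t=\kappa p_t$ with $0<\kappa<1$. Let each $\lambda_t\in\Delta_m$ be any function of the earlier feedback, and let $r_t\ge\max\{0,\mathbb ER_t\}$. Then $Q_t\le5$, and for $1\le S<T$,

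$$
(1-\kappa)\sum_{t=S}^{T-1}p_{t+1}\,\mathbb EQ_t\le7+\sum_{t=S+1}^Tp_t(2r_t+p_t). \tag{5}
$$

Moreover, with $J_t=\operatorname{avg}_t\langle\nabla L_s(\theta_s)-\hat g_s,\ \theta_s-\operatorname{prox}(\bar\theta_t)\rangle$,

$$
\mathcal S(\bar\theta_t)^2\le12\kappa^{-2}Q_t+8R_t+4\bar p_t+8J_t . \tag{6}
$$

*Proof.* Since $p_j\le\log(B_j/B_{j-1})$ for $j\ge2$, we have $\|\theta_{t+1}-\theta_s\|\le1+\log(B_t/B_s)$. Hence $Q_t\le\int_0^1(1-\log w)^2\,dw=5$.

**Proof of (5).** For $t\ge2$, average (4) over $u=\theta_s$, $s\le t$. We use

$$
\operatorname{avg}_t\|\theta_t-\theta_s\|^2=(1-p_t)Q_{t-1},\qquad
\operatorname{avg}_tL_t(\theta_s)\le\bar\ell_t+R_t,\qquad
p_t(\ell_t-\bar\ell_t)=(1-p_t)(\bar\ell_t-\bar\ell_{t-1}),
$$

together with $(1+\kappa p_t)(1-p_t)\le1-(1-\kappa)p_t$. They give

$$
(1-\kappa)p_t\,\mathbb EQ_{t-1}\le\mathbb E[Q_{t-1}-Q_t]+2\kappa(1-p_t)\,\mathbb E[\bar\ell_{t-1}-\bar\ell_t]+2p_tr_t+p_t^2 .
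$$

Sum over $S<t\le T$. The first term contributes at most $5$. The sequence $1-p_t$ is non-decreasing in $[0,1]$ and $\bar\ell_t\in[0,1]$, so summation by parts bounds the second contribution by $2$.

**Proof of (6).** Put $u=\operatorname{prox}(\bar\theta_t)$, $D=\|u-\bar\theta_t\|$, $W=\|\theta_{t+1}-\bar\theta_t\|$, $V=\operatorname{avg}_t\|\theta_s-\bar\theta_t\|^2$ and $d_s=\|\theta_s-u\|^2$. Then

$$
Q_t=V+W^2,\qquad \operatorname{avg}_td_s=V+D^2,\qquad d_{t+1}\ge D^2-2DW .
$$

Pathwise, $\langle\hat g_s,\theta_s-u\rangle\le(d_s-d_{s+1})/(2\alpha_s)+\alpha_s/2$. Since $\beta_s/\alpha_s=B_s/\kappa$, summation by parts gives

$$
\operatorname{avg}_t\langle\hat g_s,\theta_s-u\rangle\le\frac{\operatorname{avg}_td_s-d_{t+1}}{2\kappa}+\frac{\bar p_t}2\le\frac{V+2DW}{2\kappa}+\frac{\bar p_t}2 .
$$

Weak convexity of $L_s$ and the inequality $L_s(u)\le\Phi(u)$ now yield

$$
\bar\ell_t-\Phi(u)\le\frac{V+D^2}2+\frac{V+2DW}{2\kappa}+\frac{\bar p_t}2+J_t .
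$$

In the other direction, $\operatorname{avg}_tf_i(\theta_s)\ge f_i(\bar\theta_t)-V/2$ for every $i$. With (P1), this gives $\bar\ell_t-\Phi(u)\ge\frac32D^2-\frac V2-R_t$. Combine the two bounds and use $DW/\kappa\le D^2/2+W^2/(2\kappa^2)$. The result is

$$
D^2\le3\kappa^{-2}Q_t+2R_t+\bar p_t+2J_t ,
$$

which is (6) because $\mathcal S(\bar\theta_t)=2D$. ∎

**Proof of Theorem 3.2.** Here $p_t=1/t$ and $\kappa=\frac12$. Write $\beta=\sqrt{\log m/T}$. The regret of EG on $t$ payoff vectors in $[0,1]^m$ is at most $\log m/\beta+\beta t/8$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Hoeffding's lemma gives the same bound for $\mathbb E\max_i\sum_{s\le t}(f_i(\theta_s)-\hat f_{s,i})$. Also $\mathbb E\langle\lambda_s,\hat{\mathbf f}_s\rangle=\mathbb E\ell_s$. For $T^{3/4}\le t\le T$ we may therefore take

$$
r_t=\frac{2\log m}{\beta t}+\frac\beta4\le\frac{3\sqrt{\log m}}{T^{1/4}} .
$$

The vectors $\zeta_s=\nabla L_s(\theta_s)-\hat g_s$ are martingale differences with $\mathbb E\|\zeta_s\|^2\le1$. By (P1), $\|\theta_1-\operatorname{prox}(\bar\theta_t)\|\le2+\log t$. Hence

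$$
\mathbb EJ_t=\mathbb E\Big\langle\frac1t\sum_{s\le t}\zeta_s,\ \theta_1-\operatorname{prox}(\bar\theta_t)\Big\rangle\le\frac{2+\log t}{\sqrt t}.
$$

This quantity and $\bar p_t\le(1+\log t)/t$ are both $\mathcal O(T^{-1/4})$ in the range considered. Take $S=\lceil T^{3/4}\rceil$, so that $\sum_{t=S}^{T-1}p_{t+1}\ge c\log T$. Averaging (6) over $\tau$ and applying (5) proves the theorem. ∎

**Lemma A.4.** For EG with exact feedback, monotone $\beta_t$ and $\alpha_t\le p_t$,

$$
R_t\le\frac{\log(1/\min_i\lambda_{1,i})+\max_{s\le t}\beta_s}{B_t}+\bar p_t .
$$

*Proof.* Let $\Lambda_t=\log\sum_i\lambda_{1,i}\exp\big(\sum_{s<t}\beta_sf_i(\theta_s)\big)$, so $\Lambda_1=0$. By convexity of log-sum-exp,

$$
\Lambda_{s+1}-\Lambda_s\le\beta_sL_{s+1}(\theta_s)\le\beta_s(\ell_{s+1}+\alpha_s).
$$

Also $\Lambda_{t+1}\ge B_t\max_i\operatorname{avg}_tf_i(\theta_s)+\log\min_i\lambda_{1,i}$. Finally, $\sum_{s\le t}\beta_s(\ell_{s+1}-\ell_s)\le\max_{s\le t}\beta_s$ by summation by parts, since $\beta_s$ is monotone and $\ell_s\in[0,1]$. ∎

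**Proof of Corollary 3.3.** The lower bound is Theorem 3.1. For the upper bound, let $q=(\log K)/T\le T^{-1/2}$, and take $\beta_t=(1+q)^{t-1}\log m$ and $\alpha_t=p_t/2$. Then $p_t=1/\sum_{j=0}^{t-1}(1+q)^{-j}$ is non-increasing, the schedule is $K$-regular, and

$$
\max\{1/t,\ q/2\}\le p_t\le q+1/t .
$$

Since $\beta_s$ is non-decreasing and $1/s$ is decreasing, $\bar p_t\le q+(1+\log t)/t$. By Lemma A.4 we may take $r_t=2q+(3+\log t)/t$. Thus

$$
\sum_{t\le T}p_t(r_t+p_t+\bar p_t)\le C(1+q\log^2T+q^2T)\le C,\qquad \sum_{t=1}^{T-1}p_{t+1}\ge c\log(KT).
$$

With exact feedback, $J_t=0$. Equations (5) and (6) with $S=1$ give $\min_{t<T}\mathcal S(\bar\theta_t)^2\le C/\log(KT)$. ∎

### A.3 Theorem 3.4: the threshold

Since $\beta_t$ is non-increasing, so is $p_t$, and $p_t\le1/t$. Since $B_t\to\infty$, we have $\sum_tp_t=\infty$ and $\bar p_t\to0$.

**Part 1.** By Lemma A.4 we may take $r_t=C_1/B_t+\bar p_t$, where $C_1$ depends on $\lambda_1$ and $\beta_1$. The inequality $\sum_{t\ge s}\beta_t/B_t^2\le2/B_s$ gives

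$$
\sum_t\frac{p_t}{B_t}<\infty,\qquad \sum_tp_t\bar p_t\le2\sum_sp_s^2<\infty .
$$

So (5) implies $\sum_tp_{t+1}Q_t<\infty$.

By the triangle inequality, $\big|\sqrt{Q_{t+1}}-\sqrt{(1-p_{t+1})Q_t}\big|\le p_{t+1}$. As $Q_t\le5$, this gives $|Q_{t+1}-Q_t|\le10p_{t+1}$. Hence

$$
|Q_{t+1}^2-Q_t^2|\le20p_{t+1}Q_t+100p_{t+1}^2 ,
$$

which is summable. So $Q_t$ converges, and its limit is $0$ because $\sum_tp_t=\infty$. Now (6) gives $\mathcal S(\bar\theta_t)\to0$. By (P3), $\mathcal S(\theta_{t+1})\le\mathcal S(\bar\theta_t)+6\sqrt{Q_t}\to0$.

**Part 2.** On $\Theta=[-1,1]$, let $h$ be the even $C^1$ function with $h(0)=0$, with $h''=-1$ for $|x|<\frac18$, and with $h''=\frac12$ for $|x|>\frac18$. Then $|h|<0.1$, $h'\ge-\frac18$ on $[0,1]$, and $h'(1)=\frac5{16}$. The objectives $f_{1,2}=\frac12\pm\frac x4+h(x)$ satisfy Assumption 2.1. The only stationary point of $\Phi$ is $0$. By compactness and (P3), $\mathcal S(x_t)\to0$ implies $x_t\to0$.

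With $z=\frac12\log(\lambda_{t,1}/\lambda_{t,2})$, round $t$ is the map

$$
x'=x-\alpha_t\big(h'(x)+\tfrac14\tanh z\big),\qquad z'=z+\tfrac14\beta_tx .
$$

The projection is inactive, because $x'$ is increasing in $x$ and $h'(1)>\frac14$. The map is injective, because for fixed $z'$ the value $x'$ is strictly increasing in $x$. Its Jacobian is at least $1-\alpha_th''(x)$. This is at least $\frac12$ almost everywhere, and equals $1+\alpha_t$ when $|x|<\frac18$.

Suppose $x_t\to0$ on a set of initial states of positive measure. By Egorov's theorem, the convergence is uniform on a bounded subset $A$ of positive measure. Let $A_t$ be its image at time $t$. Choose $t_0\ge2$ such that $|x_t|<\frac18$ on $A$ and $\alpha_t\ge p_t$ for all $t\ge t_0$. Then $\operatorname{area}(A_{t_0})>0$. Using $B_s/B_{s-1}=1/(1-p_s)$ and $\prod_{s\ge2}(1-s^{-2})=\frac12$,

$$
\frac{\operatorname{area}(A_{t+1})}{\operatorname{area}(A_{t_0})}\ge\prod_{s=t_0}^t(1+p_s)=\frac{B_t}{B_{t_0-1}}\prod_{s=t_0}^t(1-p_s^2)\ge\frac{B_t}{2B_{t_0-1}} .
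$$

However, $A_{t+1}$ has width $o(1)$ in $x$ and $\mathcal O(B_t)$ in $z$, so its area is $o(B_t)$. This is a contradiction. ∎

### A.4 Proposition 3.5: non-steep mirror maps

Let $G_t=\Phi(\theta_t)-\ell_t$ and $\mathcal M(\theta)=\min_{u\in\Theta}\{\Phi(u)+\|u-\theta\|^2\}\in[0,1]$. Apply (4) with $u=\operatorname{prox}(\theta_t)$ and use (P1):

$$
\mathbb E_t\mathcal M(\theta_{t+1})\le\mathcal M(\theta_t)-\tfrac\alpha2\mathcal S(\theta_t)^2+2\alpha G_t+\alpha^2 .
$$

Split the rounds into blocks of length $n$. In a block $I$, let $i$ be an index attaining $\Phi$ at the first iterate of $I$. Then $\Phi(\theta_t)\le f_i(\theta_t)+2\alpha n$ throughout $I$. The OMD regret bound (Beck & Teboulle, 2003) gives

$$
\sum_{t\in I}\big(\hat f_{t,i}-\langle\lambda_t,\hat{\mathbf f}_t\rangle\big)\le\frac{D_\psi}\beta+\frac{\beta n}2 .
$$

The index $i$ is determined before the block begins, so we may take expectations. For $T$ a multiple of $n$,

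$$
\frac1T\sum_{t\le T}\mathbb E\,\mathcal S(\theta_t)^2\le\frac2{\alpha T}+4\Big(\frac{D_\psi}{\beta n}+\frac\beta2+2\alpha n\Big)+2\alpha .
$$

Choose $\beta=\epsilon^2$, $n=\lceil D_\psi\epsilon^{-4}\rceil$, $\alpha=\epsilon^2/n$ and $T=n\lceil\epsilon^{-4}\rceil$. The right side is at most $18\epsilon^2$. ∎

For PGD, take $\psi=\frac m2\|\lambda\|^2$, which has $D_\psi=m$. For the $p$-norm update, take $q=\max\{2,2\log m\}$, $p=q/(q-1)$ and $\psi=\frac32(q-1)\|\lambda\|_p^2$. The function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex for $\|\cdot\|_p$, and its Bregman divergence on $\Delta_m$ is at most $2$ (Liu et al., 2026, Appendix A.2). Since $\|\cdot\|_1^2\le3\|\cdot\|_p^2$, the map $\psi$ is $1$-strongly convex for $\|\cdot\|_1$, with $D_\psi\le6q$.

### A.5 Proposition 4.1: VLMOP2

The model update is $\theta'=(1-c_1-c_2)\theta+(c_1-c_2)e$, where

$$
c_1=\alpha\lambda_{t,1}\exp(-\|\theta-e\|^2),\qquad c_2=\alpha\lambda_{t,2}\exp(-\|\theta+e\|^2).
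$$

Since $c_1+c_2\le1$, the iterates stay in $\operatorname{conv}\{\theta_1,e,-e\}$ and the projection is inactive. Put

$$
x=\langle\theta,e\rangle,\qquad z=\tfrac12\log\frac{\lambda_{t,2}}{\lambda_{t,1}},\qquad \tau=\tanh2x,\qquad \omega=\exp(-1-\|\theta\|^2)\cosh2x .
$$

Along the trajectory, $\omega$ lies between two positive constants, and

$$
x'=x+\alpha\omega\big[(\tau-x)-(1-x\tau)\tanh z\big],\qquad z'=z+\tfrac\beta2\,\omega\tau . \tag{7}
$$

Suppose that $|x_t|\le x_0<x^*$ for all $t\ge t_0$. On $|x|\le1$, define

$$
H(x,z)=\frac1\alpha\int_0^x\frac{\tanh2w}{1-w\tanh2w}\,dw+\frac2\beta\log\cosh z .
$$

The integrand is odd and increasing. So $H$ is convex and non-negative, and vanishes only at $(0,0)$. By convexity and (7), for $t\ge t_0$,

$$
H_{t+1}-H_t\ge\omega_t\,\frac{\tau_t(\tau_t-x_t)}{1-x_t\tau_t}. \tag{8}
$$

The right side is positive for $0<|x_t|\le x_0$ and zero at $x_t=0$. Thus $H_t$ is non-decreasing from $t_0$ on.

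If $H_t\to\infty$, then $|z_t|\to\infty$. The increments of $z_t$ are bounded, so by symmetry we may assume $z_t\to+\infty$. The bracket in (7) then equals $-(1-\tau_t)(1+x_t)+o(1)$, which is negative and bounded away from zero. This contradicts $|x_t|\le x_0$.

So $H_t$ is bounded, and (8) forces $x_t\to0$. The first equation of (7) then gives $z_t\to0$, hence $H_t\to0$. By monotonicity, $(x_{t_0},z_{t_0})=(0,0)$.

It remains to show that $(0,0)$ has no other predecessor. Suppose $(x',z')=(0,0)$ and $x>0$. Then $z<0$ by (7), so $c_1>c_2$ and $x'=(1-c_1-c_2)x+c_1-c_2>0$, a contradiction. The case $x<0$ is symmetric, and $x=0$ forces $z=0$. Going back to time $1$ gives $x_1=0$, contrary to the hypothesis. ∎
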